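# A Short Proof of the Diagram Expansion for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenka expresses the expected testing loss of stochastic gradient descent (SGD) as a sum over linkless diagrams. The original proof expands in the learning rate and then re-sums the resulting series. We give a proof with no re-summation. We subtract the mean Hessian from each sample loss and expand in a parameter that multiplies what remains. The chain rule produces the trees, and the moment–cumulant formula produces their partitions. Links vanish because a centered variable has mean zero. The argument covers every batch size and number of epochs, and it gives an explicit learning-rate threshold and a geometric error bound.

## 1 Introduction

SGD revisits its training points, so its gradient noise is correlated across time. The noise is also typically non-Gaussian. The main theorem of *A Perturbative Analysis of Stochastic Gradient Descent* (Tenka, Theorem 1) accounts for both effects exactly. It writes the expected testing loss as a sum over rooted trees whose nodes are grouped into cumulants. An edge spanning $\Delta$ timesteps carries the factor $(I-\eta H)^{\Delta-1}\eta$, where $\eta$ is the learning rate and $H$ is the Hessian of the testing loss at initialization. No diagram in the sum contains a *link*, that is, an ungrouped non-root node with exactly one child.

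Tenka's proof has three stages. *First*, an ordered product of operator exponentials gives a series in $\eta$. *Second*, a joint induction on degree and batch schedule matches the terms of that series to diagrams, tracking how automorphism groups grow. *Third*, after a Möbius inversion, diagrams that differ by links are collected. This last stage rearranges an infinite series and compares the symmetries of each diagram with those of its subdivisions.

We instead **center the Hessian before expanding**. The powers of $I-\eta H$ then come from solving a linear recurrence, and each link contributes $\mathbb E[\nabla^2 l_x-H]=0$. The third stage disappears. The first becomes a Cauchy estimate in one variable, and the second becomes the chain rule. Symmetry factors enter only once, at the end.

Appendix A contains the entire proof and uses none of Tenka's lemmas.

## 2 Paradigmatic example

The cancellation is already visible after two updates.

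### Notation and assumptions, I

Let $l_x:\mathbb R^p\to\mathbb R$ be a random loss function with finite mean $l=\mathbb E[l_x]$, the *testing loss*. The training losses $(l_n:0\le n<N)$ are independent copies of $l_x$. Fix batches $\mathcal B_0,\dots,\mathcal B_{T-1}\subseteq\{0,\dots,N-1\}$, each of size $B$, and a symmetric matrix $\eta$. We translate the initialization to $\theta_0=0$. SGD is the recursion

$$\theta_{t+1}=\theta_t-\frac{\eta}{B}\sum_{n\in\mathcal B_t}\nabla l_n(\theta_t).$$

If the batches are random and independent of the data, we condition on them and average afterward. Put

$$H=\nabla^2l(0),\qquad K=I-\eta H,\qquad r_x(\theta)=l_x(\theta)-\tfrac12\theta^\top H\theta .$$

For a scalar $z$, define a deformed trajectory and its final loss by $\theta_0(z)=0$ and

$$\theta_{t+1}(z)=K\theta_t(z)-z\,\frac{\eta}{B}\sum_{n\in\mathcal B_t}\nabla r_n(\theta_t(z)),\qquad F(z)=l(\theta_T(z)).\tag{1}$$

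At $z=0$ the trajectory stays at the origin. At $z=1$ it is SGD.

### Centering removes links

Take $p=N=B=1$, $T=2$, and $l_x(\theta)=g\theta+h\theta^2/2$ with bounded random $g,h$. Write $G=\mathbb E[g]$, and note that $H=\mathbb E[h]$. Then

$$\theta_2(z)=-z\eta(1+K)g+z^2\eta^2(h-H)g .$$

The coefficient of $z^2$ in $\mathbb E[F(z)]$ is

$$\eta^2\Big(\tfrac12+K+\tfrac12K^2\Big)H\,\big(G^2+\operatorname{Var}(g)\big)\;+\;\eta^2G\,\big(\operatorname{Cov}(h,g)+\mathbb E[h-H]\,G\big).$$

The first summand describes a root with two leaves, either ungrouped ($G^2$) or grouped ($\operatorname{Var}(g)$). The leaves occur at times $\{1,1\}$, $\{0,1\}$ or $\{0,0\}$. The second summand describes a chain of two edges, either grouped or ungrouped. The ungrouped chain has a link, and its term is zero.

## 3 Perturbative theory of SGD

### Notation and assumptions, II

Norms are Euclidean norms and their operator norms. We use Tenka's assumption of analyticity uniform in the data, in the following form.

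**(U)** *There are $\rho,A>0$ such that every $l_x$ extends holomorphically to the complex ball $\|\theta\|<\rho$ and satisfies $\|\nabla l_x\|\le A$ there.*

Equivalently, the $l_x$ equal their Taylor series on a common ball, and $\|\nabla^kl_x(0)\|\le k!\,c^k$ for all $k\ge1$, with $c$ independent of $x$. This is the uniform bound on Taylor coefficients on which the proof of Tenka's Key Lemma relies. Remark 2 addresses a weaker reading of the assumption.

Under (U), $l$ is holomorphic on the same ball, and $\nabla^kl=\mathbb E[\nabla^kl_x]$.

### Diagrams and their values

The following definitions are Tenka's.

**Definition 1.** A **diagram** $D$ consists of a finite rooted tree and a partition of the nodes other than the root. A **link** is a non-root node that has exactly one child and is alone in its part. A diagram with no links is **linkless**. ◇

**Definition 2.** A **cell** is a pair $(n,t)$ with $0\le t<T$ and $n\in\mathcal B_t$. A **history** $f$ of $D$ gives each non-root node $v$ a cell $(n_v,t_v)$. Times must increase strictly toward the root, which has time $T$. Nodes in one part must have the same $n_v$. The group $\operatorname{Aut}_f(D)$ consists of the automorphisms of the rooted tree that preserve the partition and $f$. ◇

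**Definition 3.** The number $\operatorname{rvalue}_f(D)$ is formed from these factors:

- the tensor $\nabla^{\deg(\mathrm{root})}l(0)$ at the root;
- the joint cumulant $\mathbb C[\nabla^{\deg v}l_x(0):v\in b]$, taken entrywise, for each part $b$;
- the matrix $K^{\Delta-1}\eta$ for each edge spanning $\Delta$ timesteps.

Each edge's matrix contracts one index from each of its endpoints. ◇

As in Tenka's paper, we count diagrams up to isomorphism, and histories of $D$ up to automorphisms of $D$. The contribution of $d$ edges is the finite sum

$$L_d=\sum_{\substack{D\text{ linkless}\\ \text{with }d\text{ edges}}}\ \sum_{f\text{ a history of }D}\frac1{|\operatorname{Aut}_f(D)|}\,\frac{\operatorname{rvalue}_f(D)}{(-B)^d}.$$

In particular, $L_0=l(0)$.

### Main result

**Theorem 1.** *Assume (U), and suppose $q:=4AT\|\eta\|/\rho<1$. Then*

$$\mathbb E[l(\theta_T)]=\sum_{d=0}^\infty L_d,\qquad\text{and}\qquad |L_d|\le A\rho\,q^d\quad\text{for }d\ge1.$$

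**Remark 1.** The identity is Tenka's Theorem 1, with the explicit threshold $\eta_0=\rho/(4AT)$. Truncating after $d$ edges incurs an error of at most $A\rho\,q^{d+1}/(1-q)$, whatever the batches are. ◇

**Remark 2.** The original statement leaves two points open to interpretation. Its analyticity assumption could be read as asking for a common radius of convergence with no common bound. Its sum could be read as running over individual diagrams in an arbitrary order, although Tenka truncates by edge count, as we do. Prop 1 shows that either reading makes the statement false. ◇

## 4 Consequences of the proof

Nothing in this section is needed to prove Theorem 1.

### The un-resummed series needs no separate argument

**Corollary 1.** *Theorem 1 also holds if $L_d$ runs over all diagrams with $d$ edges and every edge carries $\eta$.*

This is the testing-loss formula of Tenka's Theorem 3.

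### Smoothness suffices for finite truncations

**Corollary 2.** *In place of (U), suppose that the $l_x$ are smooth on a real ball about $0$, and that for each $k\ge1$ the derivative $\nabla^kl_x$ is bounded there uniformly in $x$. Then, for fixed $T$ and $d$,*

$$\mathbb E[l(\theta_T)]=L_0+\dots+L_d+O(\|\eta\|^{d+1}).$$

### Truncations converge near a minimum

Now let $N$ and the batches depend on $T$. If the batches are random, $L_d$ denotes the average over them.

**Corollary 3.** *Fix $B$ and $\eta$, and suppose that $K$ has spectral radius below $1$. Suppose that, for each $m$, the tuple $(\mathcal B_{T-1},\dots,\mathcal B_{T-m})$, taken up to renaming training points, converges in distribution as $T\to\infty$. Then each $L_d$ converges.*

The spectral condition holds when $\eta\succ0$ and $0\prec H\prec2\eta^{-1}$. For small positive $\eta$, it therefore holds at every initialization near a non-degenerate minimum. For $B$ dividing $N$, the condition on batches holds in each of these cases:

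- $T/N$ is fixed and each epoch samples without replacement, so that the last $m$ batches are eventually disjoint;
- $N$ is fixed and all epochs use the same order;
- $N$ is fixed, epochs are shuffled uniformly and independently, and $T$ runs through whole epochs.

This gives Tenka's Theorem 2 with the schedule made explicit. Prop 1(c) shows that some condition on the schedule is needed.

### Three stronger statements fail

**Prop 1.**

*(a) There is a landscape on which $\sum_dL_d$ diverges for $T=2$ and every scalar $\eta>0$, even though every $l_x$ is entire, the derivatives of each order are bounded on $\mathbb R^p$ uniformly in $x$, and every polynomial in $l_x$ and its derivatives has an entire expectation.*

*(b) There is a landscape satisfying (U) on which the terms of individual linkless diagrams are unbounded for $T=1$ and every $\eta>0$.*

*(c) With fixed $N$ and independent shuffles, $L_2$ can have different limits along even and odd $T$, even when $K$ has spectral radius below $1$.*

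## 5 Discussion

### Related work

The formula, the diagrams and the histories are due to Tenka; see also the thesis (Tenka 2020). Tenka's is the only earlier proof of the formula that we know.

Our tools are classical. Trees index derivatives in the work of Cayley (1857) and Butcher (1963), surveyed by McLachlan et al. (2015). Faris (2019) describes labeled-tree expansions of fixed-point equations and the passage to unlabeled trees. Our Steps 2 and 4 follow this standard method. The moment–cumulant formula is treated by Leonov and Shiryaev (1959) and McCullagh (1987), and Tenka uses it as well.

Solving the linear part exactly is also an established idea. It underlies exponential integrators and their tree expansions (Luan and Ostermann 2013). The closest precedent for (1) is due to Aguech, Moulines, and Priouret (2000), who expand linear stochastic recursions around the mean matrix in powers of the centered matrix; see also Durmus et al. (2022). Our contribution is to observe that this centering, applied to nonlinear SGD with reused data, produces exactly the linkless diagrams.

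Other expansions of learning dynamics address different questions. Dyer and Gur-Ari (2019) use diagrams to study wide networks, and Yarotsky, Golikov, and Gusev (2026) use them for gradient flow. Schmid and Murray (2026) derive moment equations for SGD under a Gaussian closure.

### Conclusion

The sum over linkless diagrams with $d$ edges is the $d$th Taylor coefficient of the scalar function $\mathbb E[F(z)]$. The re-summed series is thus an ordinary Taylor series, and the usual remainder estimates apply to it. Our threshold shrinks as $1/T$, and we do not address the exchange of the limits $d\to\infty$ and $T\to\infty$.

## References

Aguech, R.; Moulines, E.; and Priouret, P. 2000. On a Perturbation Approach for the Analysis of Stochastic Tracking Algorithms. *SIAM Journal on Control and Optimization*.

Butcher, J. 1963. Coefficients for the Study of Runge–Kutta Integration Processes. *Journal of the Australian Mathematical Society*.

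Cayley, A. 1857. On the Theory of the Analytical Forms Called Trees. *Philosophical Magazine*.

Durmus, A.; Moulines, E.; Naumov, A.; and Samsonov, S. 2022. Finite-time High-probability Bounds for Polyak–Ruppert Averaged Iterates of Linear Stochastic Approximation. *arXiv:2207.04475*.

Dyer, E.; and Gur-Ari, G. 2019. Asymptotics of Wide Networks from Feynman Diagrams. *arXiv:1909.11304*.

Faris, W. 2019. Rooted Tree Graphs and the Butcher Group: Combinatorics of Elementary Perturbation Theory. *Sojourns in Probability Theory and Statistical Physics*, Springer.

Leonov, V.; and Shiryaev, A. 1959. On a Method of Calculation of Semi-Invariants. *Theory of Probability and Its Applications*.

Luan, V.; and Ostermann, A. 2013. Exponential B-Series: The Stiff Case. *SIAM Journal on Numerical Analysis*.

McCullagh, P. 1987. *Tensor Methods in Statistics*. Chapman and Hall.

McLachlan, R.; Modin, K.; Munthe-Kaas, H.; and Verdier, O. 2015. Butcher Series: A Story of Rooted Trees and Numerical Methods for Evolution Equations. *arXiv:1512.00906*.

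Schmid, C.; and Murray, J. 2026. Stochastic Learning Flow: Moment Equations for Stochastic Gradient Descent at Finite Step Size. *arXiv:2611.00473*.

Tenka, S. A Perturbative Analysis of Stochastic Gradient Descent. *Manuscript, MIT CSAIL*.

Tenka, S. 2020. A Perturbative Analysis of Stochastic Descent. *S.M. Thesis, MIT*.

Yarotsky, D.; Golikov, E.; and Gusev, Y. 2026. Gradient Flow Through Diagram Expansions: Learning Regimes and Explicit Solutions. *arXiv:2602.04548*.

## Organization of the appendices

Appendix A proves Theorem 1. Appendix B proves the statements of Section 4.

## A Mathematics of the theory

### Cumulants

The joint cumulant $\mathbb C[X_v:v\in b]$ of bounded random variables is the coefficient of $\prod_{v\in b}u_v$ in $\log\mathbb E\exp(\sum_{v\in b}u_vX_v)$. Three standard facts follow from this definition.

- **(C1)** Exponentiating gives $\mathbb E\prod_{v\in S}X_v=\sum_\pi\prod_{b\in\pi}\mathbb C[X_v:v\in b]$, where $\pi$ runs over the partitions of $S$.
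- **(C2)** A cumulant vanishes if its variables split into two nonempty independent families, since the logarithm then splits as a sum.
- **(C3)** Adding constants to the variables changes only the linear part of the logarithm. It therefore changes only the one-variable cumulants, which are the means.

### Proof of Theorem 1

The case $q=0$ is trivial, so let $0<q<1$. Write $\partial^m$ for the $m$th derivative in $z$ at $z=0$.

**Step 1: the Taylor series of $F$ converges.** Cauchy's estimate for $\nabla l$ gives $\|H\|\le A/\rho$. Hence $\|H\theta\|\le A$ and $\|\nabla r_n(\theta)\|\le2A$ on the ball $\|\theta\|<\rho$. For $|z|<1/q$, a step of (1) that starts in this ball has length at most

$$\|\eta\|\,(A+2A|z|)\le\frac{3A\|\eta\|}{q}=\frac{3\rho}{4T}.$$

So all $T$ steps stay in the ball. Thus $F$ is holomorphic for $|z|<1/q$, and $|F(z)-l(0)|\le A\rho$ there. Cauchy's estimate gives $|\partial^dF|/d!\le A\rho\,q^d$ for every $d\ge1$ and every training set. We may therefore set $z=1$ and take expectations term by term:

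$$\mathbb E[l(\theta_T)]=\sum_{d\ge0}\frac{\mathbb E[\partial^dF]}{d!}.$$

It remains to prove the finite identity

$$\mathbb E[\partial^dF]=d!\,L_d.\tag{2}$$

**Step 2: derivatives are sums over trees.** Put $P_\Delta=-K^{\Delta-1}\eta/B$. Unrolling (1) gives

$$\theta_t(z)=z\sum_{\text{cells }(n,s):\ s<t}P_{t-s}\,\nabla r_n(\theta_s(z)).\tag{3}$$

Let $S$ be a finite set and $0\le t\le T$. An *$(S,t)$-tree* is a rooted tree whose non-root nodes are the elements of $S$, together with a cell $(n_v,t_v)$ for each $v\in S$. Times must increase strictly toward the root, which has time $t$. For a smooth function $\varphi$, define the tree's weight $w_\varphi$ as follows. Place $\nabla^{\deg(\mathrm{root})}\varphi(0)$ at the root and $\nabla^{\deg v}r_{n_v}(0)$ at each $v\in S$. Contract each edge spanning $\Delta$ timesteps with $P_\Delta$. We claim that

$$\partial^{|S|}\big(\varphi(\theta_t)\big)=\sum_{(S,t)\text{-trees }\tau}w_\varphi(\tau).\tag{4}$$

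We induct on $|S|$, for all $t$ and $\varphi$ at once. If $S$ is empty, both sides equal $\varphi(0)$. Otherwise, the iterated chain rule (Faà di Bruno's formula) gives

$$\partial^{|S|}\big(\varphi(\theta_t)\big)=\sum_{\substack{\text{partitions}\\ \{S_1,\dots,S_k\}\text{ of }S}}\nabla^k\varphi(0)\big[\partial^{|S_1|}\theta_t,\dots,\partial^{|S_k|}\theta_t\big].$$

Apply $\partial^m(zg)=m\,\partial^{m-1}g$ to (3), and write the factor $m=|S_i|$ as a sum over $v\in S_i$:

$$\partial^{|S_i|}\theta_t=\sum_{v\in S_i}\ \sum_{\text{cells }(n,s):\ s<t}P_{t-s}\ \partial^{|S_i|-1}\big(\nabla r_n(\theta_s)\big).$$

By the induction hypothesis for each component of $\nabla r_n$, the last factor is a sum over $(S_i\setminus\{v\},s)$-trees. Call their root $v$. A term of the full expansion thus chooses a partition of $S$ into branches, a top node for each branch, that node's cell, and the tree below it. These choices specify each $(S,t)$-tree exactly once. The node $v$ receives one derivative from $\nabla r_n$ and one for each child, so the term equals the tree's weight. This proves (4).

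**Step 3: expectations are sums over linkless diagrams.** In (4), take $\varphi=l$, $t=T$ and $S=\{1,\dots,d\}$. Each weight is multilinear in the random tensors $\nabla^{\deg v}r_{n_v}(0)$, with deterministic coefficients. By (C1), its expectation is a sum over partitions of $S$, with one cumulant for each part.

By (C2), a partition contributes zero unless $n_v$ is constant on each part, that is, unless the cells form a history. At the origin, the derivatives of $r_n$ and $l_n$ agree, except that the second derivatives differ by the constant $H$. By (C3), we may therefore replace $r_n$ by $l_n$ in every part except a singleton of degree two. Such a singleton is a link, and it contributes

$$\mathbb E[\nabla^2l_n(0)-H]=0.$$

Consequently,

$$\mathbb E[\partial^dF]=\sum_{\substack{D\text{ linkless, with}\\ \text{non-root nodes }1,\dots,d}}\ \ \sum_{\text{all histories }f\text{ of }D}\frac{\operatorname{rvalue}_f(D)}{(-B)^d}.\tag{5}$$

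**Step 4: forget the numbering.** The permutations of $\{1,\dots,d\}$ act on the pairs $(D,f)$ in (5) and preserve their values. The orbits are the pairs counted in $L_d$. The stabilizer of $(D,f)$ is $\operatorname{Aut}_f(D)$, so its orbit has $d!/|\operatorname{Aut}_f(D)|$ elements. This proves (2) and the theorem. ∎

## B Proofs of the consequences

### Corollary 1

*Proof.* Repeat Appendix A with the zero matrix in place of $H$, so that $K=I$ and $r_x=l_x$. The bounds of Step 1 still hold. In Step 3 nothing has been subtracted, so links contribute $\nabla^2l(0)$ and remain in the sum. ∎

### Corollary 2

*Proof.* Steps 2–4 use only smoothness and bounded derivatives, so (2) still holds. For $z\in[0,1]$ and small $\eta$, each step of (1) has length $O(\|\eta\|)$, so the trajectory stays in the given ball.

Hold $K$ fixed, and regard the final loss in (1) as a function $\Phi$ of the matrix $z\eta$. By the chain rule through the $T$ steps, each derivative of $\Phi$ at $z\eta$ is bounded uniformly in the data, in $z\in[0,1]$, and in small $\eta$. Hence

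$$F^{(d+1)}(z)=\nabla^{d+1}\Phi(z\eta)[\eta,\dots,\eta]=O(\|\eta\|^{d+1})$$

uniformly. Apply Taylor's theorem on $[0,1]$ and take expectations. ∎

### Corollary 3

*Proof.* Fix one of the finitely many numbered diagrams in (5). A history is determined by its edge durations $\Delta\in\mathbb Z_{\ge1}^d$ and its training indices $(n_v)$. Its rvalue depends only on $\Delta$. By the spectral condition, this value is $O(\lambda^{\Delta_1+\dots+\Delta_d})$ for some $0<\lambda<1$, a bound that is summable over $\Delta$.

Let $p_T(\Delta)\in[0,1]$ be $B^{-d}$ times the expected number of admissible choices of $(n_v)$, or zero if $\Delta$ forces a negative time. This number depends only on the law of the last $\Delta_1+\dots+\Delta_d$ batches up to renaming. That law lives on a finite set and converges, so $p_T(\Delta)$ converges. Dominated convergence in $\Delta$ finishes the proof. ∎

### Prop 1

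*Proof of (a).* Let $x=(m,\varepsilon)$, where the integer $m\ge1$ has probability proportional to $e^{-m^2}$ and $\varepsilon$ is an independent fair sign. On $\mathbb R^2$, put

$$l_x(\alpha,\beta)=-\sin\alpha+(1-\cos\beta)^2+\varepsilon\,a_m(\alpha)\sin\beta,\qquad a_m(\alpha)=e^{-\sqrt m}(1-\cos m\alpha).$$

Each $l_x$ is entire. Its real derivatives of order $k$ are uniformly bounded because $\sup_mm^ke^{-\sqrt m}<\infty$. On any complex ball, a polynomial in $l_x$ and its derivatives is $O(e^{cm})$ for some $c$, so its expectation is entire.

Take $N=B=1$ and $T=2$. Here $H=0$, so (1) is SGD with learning rate $y=z\eta$. Its iterates are $\theta_1=(y,0)$ and $\theta_2=(y+y\cos y,\,-\varepsilon ya_m(y))$. Hence

$$F(z)=-\sin(y+y\cos y)+\psi_m(y),\qquad\psi_m(y)=\big(1-\cos(ya_m(y))\big)^2=\sum_dc_{m,d}\,y^d.$$

The first summand of $F$ is deterministic and entire. For the second, the function

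$$\psi_m(iy)=\Big(\cosh\big(ye^{-\sqrt m}(\cosh my-1)\big)-1\Big)^2$$

has nonnegative Taylor coefficients, so $i^dc_{m,d}\ge0$. For each $y>0$ it grows doubly exponentially in $m$. Tonelli's theorem gives

$$\sum_d|\mathbb E[c_{m,d}]|\,y^d=\mathbb E[\psi_m(iy)]=\infty\qquad\text{for all }y>0.$$

Identity (2) holds as in Corollary 2. Thus $\sum_dL_d$ is a power series in $\eta$ with radius of convergence zero. ∎

*Proof of (b).* Take $p=N=B=T=1$ and $l_x(\theta)=(1+\theta^2)^{-1}+x\sin\theta$, where $x$ is a fair sign. Then (U) holds with $\rho=1/2$.

For even $d$, consider a root with $d$ leaves, all in one part. This diagram is linkless. It has one history, with $d!$ automorphisms. Since $|l^{(d)}(0)|=d!$, its term has magnitude $|\kappa_d|\eta^d$, where $\kappa_d$ is the $d$th cumulant of $x$. If these terms were bounded for some $\eta>0$, the even series $\sum_d\kappa_du^d/d!=\log\cosh u$ would be entire. That is impossible, since $\cosh(i\pi/2)=0$. ∎

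*Proof of (c).* Take $p=B=1$, $N=2$, $\eta=1/2$, and $l_x(\theta)=1-\cos\theta+x\sin\theta$, where $x$ is a fair sign. Then $l'(0)=0$, $H=1$ and $K=1/2$. Let $n_t$ be the point used at time $t$. By (2) and (3),

$$L_2=\frac18\,\mathbb E\Big[\Big(\sum_{0\le j<T}2^{-j}x_{n_{T-1-j}}\Big)^2\Big].$$

With probability $1/2$ the two training signs agree, and the square tends to $4$. Otherwise, the epochs contribute independent terms of mean zero. Their variances sum in the limit to $\frac14\sum_{k\ge0}16^{-k}=4/15$ for even $T$, and to $1+1/15$ for odd $T$. So $L_2$ tends to $16/60$ along even $T$ and to $19/60$ along odd $T$. ∎
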